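# The Price of $s$-Rectangularity in Robust Markov Decision Processes: Sharp Sample Complexity for $\chi^2$ Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how many calls to a generative model are needed to learn an $\varepsilon$-optimal policy in a robust Markov decision process (MDP) whose uncertainty set is an $s$-rectangular $\chi^2$ ball. Suppose there are $S$ states and $A$ actions, the effective horizon is $H=(1-\gamma)^{-1}$, and the actions at each state share a divergence budget $A\rho$. By comparing upper bounds, Yang, Zhang and Zhang suggested that this problem is harder than its $(s,a)$-rectangular counterpart, whose complexity for $\rho\ge1$ is now known to be $\widetilde\Theta(SA\rho H^4/\varepsilon^2)$. We prove that it is harder and find the extra factor up to logarithms. The factor is $A$ when the samples are allocated in advance. It is $\min\{A,H\}$ under adaptive sampling, provided $S\ge\min\{A,H\}^5$. In particular, when there are many actions, every algorithm pays the fifth power of the horizon.

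## 1 Introduction

Reinforcement learning policies are often trained in a simulator and then used in an environment that differs from it. Robust MDPs [8, 12] account for the difference by evaluating a policy against the worst transition kernel in an uncertainty set around the simulator's kernel.

Two product structures make this problem tractable. In an $(s,a)$-rectangular set, the adversary has a separate budget $\rho$ for each state-action pair. In an $s$-rectangular set [17], the $A$ actions at a state share a budget $A\rho$. The adversary may then concentrate on one action, and the agent may respond by randomizing.

Yang, Zhang and Zhang [18] gave the first sample complexity bounds for $s$-rectangular sets. For $\chi^2$ balls their bound grows like $S^2A^3$, against $S^2A$ in the $(s,a)$-rectangular case. One of their main messages is that $s$-rectangularity costs additional samples. That message rests on upper bounds alone, and later work has removed the extra powers of $A$ in related settings [4, 11]. Two questions remain. (a) How far can their $\chi^2$ bound be improved? (b) Does any extra cost survive when the learner may choose where to sample? We answer both.

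### 1.1 Contributions

Table 1 summarizes the results.

| Setting | Earlier upper bounds | Earlier lower bound | This paper (upper and lower) |
|---|---|---|---|
| $(s,a)$-rectangular | $\frac{SA\rho H^4}{\varepsilon^2}$ [14] | $\frac{SA\rho H^4}{\varepsilon^2}$ [14] | |
| $s$-rectangular, non-adaptive | $\frac{S^2A^3\rho H^4}{\varepsilon^2}$ [18], $\frac{SAH^4}{\underline p\,\varepsilon^2}$ [11] | $\frac{SAH^2}{\rho\varepsilon^2}$ [18] | $\frac{SA^2\rho H^4}{\varepsilon^2}$ |
| $s$-rectangular, adaptive | as above | as above | $\frac{SA\rho H^4}{\varepsilon^2}\min\{A,H\}$ |

*Table 1. Sample complexity for $\chi^2$ balls with $\rho\ge1$, omitting logarithms. Here $\underline p$ is the smallest positive transition probability. Our bounds match under the conditions of Corollary 3.1, which allow every $\rho\ge1/\min\{A,H\}$.*

There are three conclusions.

(a) In the sampling model of [18], their bound can be improved by a factor $SA$ for $\rho\geq 1$, and no further. The plug-in policy is optimal in this model.

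(b) Adaptive sampling improves the minimax rate when $A\gg H$. For ordinary MDPs, by contrast, uniform sampling is minimax optimal [1].

(c) No algorithm reaches the $(s,a)$-rectangular rate. When $A\ge H$, the optimal rate is $SA\rho H^5/\varepsilon^2$. This lower bound, Theorem 3.4, is our main result.

### 1.2 Related Work

**Robust MDPs.** Shi et al. [14] nearly settled the $(s,a)$-rectangular $\chi^2$ problem. For $s$-rectangular $L_p$ balls, Clavier, Le Pennec and Geist [4] proved a bound $\widetilde O(SAH^4/\varepsilon^2)$. The closest work is that of Li, Wang and Si [11], who obtain $\widetilde O(SAH^4/(\underline p\varepsilon^2))$ for the sets studied here. Our results show that their factor $1/\underline p$ cannot be replaced by any function of $\rho$ alone. Like the lower bounds in [5, 14], ours use the fact that a $\chi^2$ adversary can amplify a rare transition.

**Planning with a generative model.** Our upper bounds use the absorbing-state argument of [1], monotone value iteration [15], and recursive estimation of bounded increments [9]. The view of the adversary as allocating a budget among actions follows [7]. The concave distortions in Lemma 2.1 are motivated by Kusuoka's representation of risk measures [10].

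**Query complexity.** Reductions from query problems to generative models appear in [16]. Our query problem is a variant of the pointer function of Göös, Pitassi and Watson [6], analysed by counting columns as in Ambainis et al. [2]. We hide its pointers with the coset coding of Ozarow and Wyner [13]. Evaluating a circuit by a two-player game is classical [3]. The new step is to store many such query problems in the actions of the same states, in a way that randomizing over actions cannot exploit.

## 2 Preliminaries

**Robust Markov decision processes.** The state and action spaces $\mathcal S,\mathcal A$ have sizes $S,A$. The reward $R:\mathcal S\times\mathcal A\to[0,1]$, the discount $\gamma$ and the initial distribution $\mu$ are known. The nominal kernel $P^*$ is unknown. We write
$$H=\frac1{1-\gamma},\qquad B=A\rho .$$
As in [18, Example 2.2], the uncertainty set is the product over states of
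$$\mathcal P_s=\Big\{(Q_a)_{a\in\mathcal A}:\ Q_a\ll P^*_{s,a},\ \ \sum_a\chi^2(Q_a\|P^*_{s,a})\le B\Big\},$$
where $\chi^2(Q\|P)=\sum_{s'}(Q(s')-P(s'))^2/P(s')$.

The robust value $V_r^\pi$ of a stationary randomized policy $\pi$ is its smallest discounted value over this set, and $V_r^*=\max_\pi V_r^\pi$. By [17], these are the fixed points of the monotone $\gamma$-contractions
$$\mathcal T^\pi V(s)=\min_{Q\in\mathcal P_s}\sum_a\pi(a|s)\big(R(s,a)+\gamma Q_aV\big),\qquad \mathcal TV=\max_\pi\mathcal T^\pi V .$$
In particular, $V\le\mathcal T^\pi V$ implies $V\le V_r^\pi$.

**Learning algorithms.** A call at $(s,a)$ returns an independent draw from $P^*_{s,a}$. Fix $S,A,\gamma,\rho$. An algorithm is *$(\varepsilon,\delta)$-correct* if, on every instance, it returns a stationary policy $\widehat\pi$ with
$$V_r^*(\mu)-V_r^{\widehat\pi}(\mu)\le\varepsilon$$
with probability at least $1-\delta$. Its *cost* is its worst-case expected number of calls. It is *non-adaptive* if it fixes the number of calls at each pair before seeing any sample. These numbers may be unequal, random and dependent on $R$ and $\mu$.

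Throughout, $\delta\le1/4$. Tildes hide polylogarithmic factors in $S,A,H,1+\rho,1/\varepsilon,1/\delta$.

**The effect of a budget.** For a distribution $P$, a vector $V$ and $b\ge0$, let
$$\psi(b;P,V)=PV-\min\{QV:\ Q\ll P,\ \chi^2(Q\|P)\le b\}.$$
This function is continuous, concave and nondecreasing in $b$. With $\mathcal B=\{b\in\mathbb R_+^{\mathcal A}:\sum_ab_a\le B\}$, we have
$$\mathcal T^\pi V(s)=\min_{b\in\mathcal B}\sum_a\pi(a|s)\Big[R(s,a)+\gamma P^*_{s,a}V-\gamma\psi(b_a;P^*_{s,a},V)\Big].\tag{1}$$
The next lemma shows that $\psi$ can be estimated with a number of samples proportional to the budget.

**Lemma 2.1.** *Fix $V\in[0,H]^{\mathcal S}$ and $\iota>0$. Let $\widehat P$ be the empirical distribution of $n$ draws from $P$. With probability at least $1-2Se^{-\iota}$, we have $|\widehat PV-PV|\le H\sqrt{\iota/n}$ and*
$$|\psi(b;\widehat P,V)-\psi(b;P,V)|\le2H\sqrt{b\iota/n}\qquad\text{for all }b\ge0.$$

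## 3 Non-asymptotic Results

We state the upper bounds first and then show that both are sharp. All proofs are in the appendix.

### 3.1 Results with non-adaptive sampling

Draw $n$ samples at every pair. Let $\widehat\pi$ be optimal at all states for the robust MDP centred at the empirical kernel.

**Theorem 3.1.** *With probability at least $1-\delta$,*
$$\|V_r^*-V_r^{\widehat\pi}\|_\infty\le6H^2\big(1+2\sqrt{A\rho}\big)\sqrt{\frac{\log(2S^2An/\delta)}{n}}.$$
*Hence $\widetilde O\big(SA(1+A\rho)H^4/\varepsilon^2\big)$ calls suffice for $\varepsilon\le1$.*

### 3.2 Results with adaptive sampling

Uniform sampling prepares every action for an attack with the whole budget $B$. For a fixed value vector this is wasteful, since the adversary cannot attack all actions that strongly at once. Algorithm 1 maintains a budget $c_a$ up to which action $a$ has been estimated accurately, and doubles $c_a$ only where needed.

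**Algorithm 1.** Set $\xi=\varepsilon/(12H)$, $K=\lceil H\log(2H/\varepsilon)\rceil$ and $\iota=\log(8S^2AK/\delta)$. Start with $V_0=0$, $L_0=R$ and any policy $\pi_0$. For $i=0,\dots,K-1$:

1. At each state $s$, do the following.
   - Set $c_a=\rho$ for all $a$. Whenever $c_a$ is set or changed, draw $\lceil4H^2\iota c_a/\xi^2\rceil$ fresh samples at $(s,a)$. With $\widehat P_a$ their empirical distribution, put $\widehat\varphi_a(b)=L_i(s,a)-\gamma\psi(b;\widehat P_a,V_i)$.
   - While $\sum_ac_a<3B$, double $c_a$ for one action that maximizes $\widehat\varphi_a(c_a)$.
   - Put $\varphi_a^-(b)=\widehat\varphi_a(b)-\xi\sqrt{b/c_a}$. Compute $v=\max_{\pi\in\Delta(\mathcal A)}\min_{b\in\mathcal B}\sum_a\pi_a\varphi^-_a(b_a)$ and a maximizer $\pi$.
   - If $v-\xi>V_i(s)$, set $V_{i+1}(s)=\min\{v-\xi,\,V_i(s)+1,\,H\}$ and $\pi_{i+1}(\cdot|s)=\pi$. Otherwise keep the old value and policy at $s$.
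2. At each pair, average $V_{i+1}-V_i$ over $\lceil K\iota/\xi^2\rceil$ fresh samples. Add $\gamma$ times this average to $L_i(s,a)$ to obtain $L_{i+1}(s,a)$.

Return $\pi_K$.

**Theorem 3.2.** *For $\varepsilon\le1$, Algorithm 1 makes $\widetilde O\big(SA(1+H\rho)H^4/\varepsilon^2\big)$ calls. With probability at least $1-\delta$, $\|V_r^*-V_r^{\pi_K}\|_\infty\le\varepsilon$.*

The extra factor $H$ arises because the budgets are chosen afresh in each round. Theorem 3.4 shows that this factor is necessary.

### 3.3 Lower Bound

Below, $c_0$ and $m_0$ are positive universal constants.

**Theorem 3.3 (Non-adaptive algorithms).** *Let $S\ge4$, $A\ge2$, $H\ge8$, $A\rho\ge1$ and $\varepsilon\le1/20$. Every non-adaptive $(\varepsilon,\delta)$-correct algorithm has cost at least $c_0\,SA^2\rho H^4/\varepsilon^2$.*

**Theorem 3.4 (All algorithms).** *Let $m=\min\{A,H,S^{1/5}\}\ge m_0$, $A\rho\ge1$ and $\varepsilon\le1/20$. Every $(\varepsilon,\delta)$-correct algorithm has cost at least*
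$$c_0\,\frac{SA\rho H^4}{\varepsilon^2}\cdot\frac{m}{\log^4m}.$$

Combining the four theorems gives the rates in Table 1.

**Corollary 3.1.** *Suppose that $\min\{A,H\}\ge m_0$, $S\ge\min\{A,H\}^5$, $\rho\ge1/\min\{A,H\}$ and $\varepsilon\le1/20$. The optimal cost is*
$$\widetilde\Theta\Big(\frac{SA^2\rho H^4}{\varepsilon^2}\Big)\ \text{ without adaptivity},\qquad \widetilde\Theta\Big(\frac{SA\rho H^4}{\varepsilon^2}\min\{A,H\}\Big)\ \text{ with adaptivity}.$$

The usual hard instance hides one good action among many similar ones. It does not yield Theorem 3.4, because mixing similar actions forces the adversary to split its budget. In our instance only one action matters at each relevant state, but identifying it requires information stored at other states. The construction has four parts.

- We take $k\approx m/\log m$ independent random tables. Each hides one bit. Finding the bit requires reading a constant fraction of the table, although a certificate for it occupies only an $O(1/k)$ fraction.
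- We store all $k$ tables in the same states. Action $t$ encodes an entry of table $t$ by the presence or absence of a rare transition. The certificates are small enough that each state need serve at most one of them.
- The agent and the adversary play on a known circuit that computes the parity of the hidden bits from the certificates. When the play reaches a stored entry, the agent is free to use the action of the wrong table.
- The rewards make this unprofitable. Switching to a later table costs reward immediately. Switching to an earlier table gains reward, but lets the adversary confine the play to that table and earlier ones from then on. The total gain is negligible when $k\log k\ll H$.

## 4 Discussion

For $\chi^2$ balls, sharing the budget across actions has a real statistical cost, as [18] suggested. When $A\le H$, the problem is as hard as the $(s,a)$-rectangular problem with the much larger radius $A\rho$. When $A>H$, adaptive sampling caps the extra factor at $H$.

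Our adaptive bounds need not match when $\rho<1/\min\{A,H\}$ or $S<\min\{A,H\}^5$, and these ranges remain open. We have not optimized the exponent 5 in the condition on $S$, or the logarithms. The hard instances also have small $\underline p$, so they do not determine the rate when $\underline p$ is fixed and $\varepsilon\to0$.

# Appendix

## A Proofs of Section 2

**Proof of Lemma 2.1.** Number the states so that $V(1)\le\dots\le V(S)$. For a distribution $Q$, write $F^Q_i=Q(\{1,\dots,i\})$, with $F^Q_0=0$. Summation by parts gives
$$PV-QV=\sum_{i<S}\big(V(i+1)-V(i)\big)\big(F^Q_i-F^P_i\big).\tag{2}$$
Let $\theta(u)=\arcsin\sqrt u$. For any distribution $P'$, put $\zeta=\max_i|\theta(F^{P'}_i)-\theta(F^P_i)|$. Since $\sin^2$ is 1-Lipschitz, (2) gives $|P'V-PV|\le H\zeta$.

Take $Q\ll P$ with $\chi^2(Q\|P)\le b$. Let $h$ be the piecewise linear function through the points $(F^P_i,\,F^Q_i-F^P_i)$. It is well defined because $Q\ll P$, and
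$$h(0)=h(1)=0,\qquad h'\ge-1,\qquad\int_0^1(h')^2\le b.$$
Its least concave majorant $g$ is obtained by replacing $h$ with chords on some intervals. This averages $h'$ on those intervals, so $g$ has the same three properties.

Define $Q'$ by $F^{Q'}_i=F^{P'}_i+g(F^{P'}_i)$. The first two properties show that $Q'$ is a distribution with $Q'\ll P'$. The third, with Jensen's inequality, gives $\chi^2(Q'\|P')\le b$.

By Cauchy–Schwarz,
$$0\le g(u)=\int_0^1g'\cdot(\mathbf 1_{[0,u]}-u)\le\sqrt{bu(1-u)}.$$
Concavity gives $-g(u)/(1-u)\le g'(u)\le g(u)/u$. Hence
$$|g'(u)|\le\sqrt{\frac b{u(1-u)}}=2\sqrt b\,\theta'(u).$$
It follows that $g(F^{P'}_i)\ge h(F^P_i)-2\sqrt b\,\zeta$. By (2), $P'V-Q'V\ge PV-QV-2H\sqrt b\,\zeta$. Optimizing over $Q$ and then exchanging $P$ and $P'$ gives
$$|\psi(b;P',V)-\psi(b;P,V)|\le2H\sqrt b\,\zeta .$$

It remains to bound $\zeta$ for $P'=\widehat P$. By Jensen's inequality, the binary relative entropy satisfies
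$$\mathrm{kl}(u\|u')\ge-2\log\Big(\sqrt{uu'}+\sqrt{(1-u)(1-u')}\Big)=-2\log\cos\big(\theta(u)-\theta(u')\big)\ge\big(\theta(u)-\theta(u')\big)^2 .$$
The Chernoff bound gives $\mathrm{kl}(F_i^{\widehat P}\|F_i^P)\le\iota/n$ except with probability $2e^{-\iota}$. A union bound over $i$ gives $\zeta\le\sqrt{\iota/n}$ with the stated probability. ∎

## B Proofs of Section 3

### B.1 Proof of Theorem 3.1

Hats denote objects of the empirical robust MDP. Put $\iota=\log(2S^2An/\delta)$ and $\alpha=H(1+2\sqrt B)\sqrt{\iota/n}$.

For a state $s$ and $u\in[0,H]$, consider the map that sends $V$ to the vector equal to $u$ at $s$ and to $\widehat{\mathcal T}V$ elsewhere. It is a contraction. Its fixed point $\widehat V^{s,u}\in[0,H]^{\mathcal S}$ is independent of the samples at $s$. It is also 1-Lipschitz in $u$, and it equals $\widehat V_r^*$ when $u=\widehat V_r^*(s)$.

Apply Lemma 2.1 to $\widehat V^{s,u}$ for every $s$, every $a$ and every $u\in\{H/n,2H/n,\dots,H\}$. By (1), with probability at least $1-\delta$,
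$$\sup_\pi\big|\widehat{\mathcal T}^\pi\widehat V^{s,u}(s)-\mathcal T^\pi\widehat V^{s,u}(s)\big|\le\alpha$$
for all these $s$ and $u$. Rounding $\widehat V_r^*(s)$ to the grid gives
$$\sup_\pi\big\|\widehat{\mathcal T}^\pi\widehat V_r^*-\mathcal T^\pi\widehat V_r^*\big\|_\infty\le\alpha+2H/n\le3\alpha.$$
Thus both $\mathcal T$ and $\mathcal T^{\widehat\pi}$ move $\widehat V_r^*$ by at most $3\alpha$. Their fixed points therefore lie within $3H\alpha$ of $\widehat V_r^*$, and within $6H\alpha$ of each other. ∎

### B.2 Proof of Theorem 3.2

**Number of calls.** At a given state and round, each doubling adds at least $\rho$ to $\sum_ac_a$. There are thus at most $2A$ doublings and $3A$ batches. The final sum is below $6B$, so the values of $c_a$ over all batches add up to at most $12B$. The total number of calls is at most
$$SK\Big(\frac{48H^2\iota B}{\xi^2}+3A\Big)+SAK\Big\lceil\frac{K\iota}{\xi^2}\Big\rceil=\widetilde O\Big(\frac{SBH^5+SAH^4}{\varepsilon^2}\Big).$$

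**The good event.** We always have $V_i\in[0,H]^{\mathcal S}$ and $0\le V_{i+1}-V_i\le1$. Write $n_0=\lceil K\iota/\xi^2\rceil$. The difference between $L_i(s,a)$ and $R(s,a)+\gamma P^*_{s,a}V_i$ is a sum of at most $Kn_0$ martingale differences, each with range at most $1/n_0$. By the Azuma–Hoeffding inequality,
$$|L_i(s,a)-R(s,a)-\gamma P^*_{s,a}V_i|\le\xi\tag{3}$$
for all $i<K$ and all $(s,a)$, except with probability $2SAKe^{-\iota}$.

For a given round and state, put $\varphi_a(b)=L_i(s,a)-\gamma\psi(b;P^*_{s,a},V_i)$. Each batch is fresh, so Lemma 2.1 applies conditionally on the past. Every batch therefore satisfies
$$|\widehat\varphi_a(b)-\varphi_a(b)|\le\xi\sqrt{b/c_a}\qquad\text{for all }b\ge0,\tag{4}$$
except with total probability $6S^2AKe^{-\iota}$. The two failure probabilities sum to at most $\delta$. Assume (3) and (4) from now on.

**One update.** We claim that the pair $(v,\pi)$ computed at $s$ satisfies
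$$\mathcal TV_i(s)-6\xi\le v-\xi\le\mathcal T^\pi V_i(s).\tag{5}$$
The right inequality follows from (1), (3) and $\varphi_a^-\le\varphi_a$.

For the left inequality, let $u$ be the smallest value of $\max_a\widehat\varphi_a(c_a)$ seen just before a doubling. From here on, $c_a$ denotes the final value. Each $\varphi_a$ is nonincreasing, so (4) gives
$$\varphi_a(c_a)\le u+\xi\ \text{ for every }a,\qquad\varphi_a(c_a/2)\ge u-\xi\ \text{ for every doubled }a.$$
The second bound comes from the last time $a$ was doubled.

The functions $\varphi_a^-$ are convex and continuous. By the minimax theorem, there is $b^*\in\mathcal B$ with $v=\max_a\varphi_a^-(b_a^*)$. The actions never doubled contribute at most $B$ to $\sum_ac_a$, so the doubled ones contribute at least $2B$. Hence some doubled action has $b_a^*\le c_a/2$. For this action,
$$v\ge\varphi_a(b_a^*)-2\xi\ge u-3\xi.$$

Now take any action $a$. If $b_a^*\le c_a$, then $\varphi_a(b_a^*)\le v+2\xi$. Otherwise $\varphi_a(b^*_a)\le u+\xi\le v+4\xi$. Using $b^*$ in (1), together with (3), gives $\mathcal TV_i(s)\le v+5\xi$. This proves (5).

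**Iteration.** We show by induction that $V_i\le\mathcal T^{\pi_i}V_i$ and $\mathcal TV_i\le V_i+1$. Both hold for $i=0$.

Suppose they hold for $i$. By (5), $v-\xi\le\mathcal TV_i(s)\le\min\{V_i(s)+1,H\}$, so the two caps in the update have no effect. Therefore
$$\mathcal TV_i-6\xi\le V_{i+1}\le\mathcal T^{\pi_{i+1}}V_i\le\mathcal T^{\pi_{i+1}}V_{i+1}.$$
Since $6\xi\le1-\gamma$, we also have $\mathcal TV_{i+1}\le\mathcal TV_i+\gamma\le V_{i+1}+1$. This completes the induction.

It follows that $V_r^{\pi_K}\ge V_K\ge V_r^*-\gamma^KH-6\xi H\ge V_r^*-\varepsilon$. ∎

### B.3 Proofs of Section 3.3

Both constructions use an absorbing state $\bot$ with reward $0$. Any action not described has reward $0$ and leads to $\bot$. The same holds at all unused states.

For a parameter $q\in(0,1)$, put $p=q^2/B\le q$. We say that an action *leaks* if it goes to $\bot$ with nominal probability $p$ and to its usual successor otherwise. Raising this probability to $q$ costs the adversary
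$$\frac{(q-p)^2}{p(1-p)}\le\frac{q^2}p=B,\tag{6}$$
because $0\le q-p\le q(1-p)$.

#### Proof of Theorem 3.3

Take $q=160\varepsilon/H^2$, so that $qH\le1$. Form $J=\lfloor(S-1)/3\rfloor$ groups of three states $o,x_0,x_1$, and let $\mu$ be uniform on the states $o$.

At $o$, two actions with reward $0$ lead to $x_0$ and $x_1$. At $x_0$ and $x_1$, every action has reward $1/2$. Independently in each group, draw a uniform action $a^\circ$ and a uniform bit $\beta$. At $x_0$ and $x_1$, action $a^\circ$ stays in place and all other actions lead to $\bot$. At $x_{1-\beta}$, action $a^\circ$ leaks.

We have $V_r^*(x_\beta)=H/2$. By (6),
$$V_r^*(x_{1-\beta})\le\frac H{2(1+\gamma qH)}\le\frac H2-\frac{qH^2}8=\frac H2-20\varepsilon.$$
A policy therefore loses at $o$ at least $10\varepsilon$ times its probability of not moving to $x_\beta$. Guess $\beta$ in each group by drawing an action from $\widehat\pi(\cdot|o)$. The expected fraction of correct guesses is at least $1-\delta-0.1\ge0.65$.

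Generate the leaks by attaching a coin with heads probability $p$ to each call of $a^\circ$ at $x_0$ or $x_1$. A call at $x_{1-\beta}$ leaks exactly when its coin shows heads. If no coin in a group shows heads, the data are independent of that group's bit.

The allocation of calls is independent of $a^\circ$. So if there are $N$ calls, the expected total number of heads is at most $p\,\mathbb EN/A$. Consequently
$$0.65\le\frac12+\frac{p\,\mathbb EN}{JA}.$$
This gives $\mathbb EN\ge0.15\,JAB/q^2$, which proves the theorem. ∎

#### Proof of Theorem 3.4

Let $k\ge128$ be a power of two, to be chosen in Step 3, and let $\ell=\log_2k$. We write $[k]=\{1,\dots,k\}$.

**Step 1: a table that is hard to read and has a small certificate.**

Put $d=2k\ell+1$. Fix a $d\times k^2$ matrix $G$ over $\mathbb F_2$ such that every nonempty sum of rows has more than $k^2/4$ ones. Such a matrix exists, since by Hoeffding's inequality a random matrix fails with probability at most $2^de^{-k^2/8}<1$.

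The rows of $G$, together with any $k^2/4$ distinct unit vectors, are linearly independent. Hence, for every $\sigma\in\mathbb F_2^d$, any $k^2/4$ coordinates of a uniform solution of $GY=\sigma$ are independent uniform bits.

A *table* $Z$ has $k$ columns, each with $k^2$ mark bits and $k^2$ data bits. Its set of positions is
$$\mathcal Y=[k]\times[k^2]\times\{\mathrm{mark},\mathrm{data}\}.$$
To draw a random table, choose independently and uniformly a column $I\in[k]$, rows $r_1,\dots,r_k\in[k^2]$ and a bit $\beta$. Let $\sigma\in\mathbb F_2^d$ encode $(r_1,\dots,r_k,\beta)$, with $\beta$ as its last bit.

- In a column $j\ne I$, the mark bit in row $r_j$ is $1$, the other mark bits are $0$, and the data bits are uniform.
- In column $I$, all mark bits are $0$, and the data form a uniform solution of $GY=\sigma$.

The *certificate* $\mathcal C\subset\mathcal Y$ consists of all of column $I$ and the positions $(j,r_j,\mathrm{mark})$ for $j\ne I$. Each position lies in $\mathcal C$ with probability at most $2/k$.

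**Lemma B.1.** *A randomized algorithm that reads a possibly random number $N'$ of positions guesses $\beta$ correctly with probability at most $3/5+60\,\mathbb EN'/k^3$.*

*Proof.* Stop the algorithm after $N_0=\lfloor k^3/60\rfloor$ reads. By Markov's inequality, this changes its success probability by at most $60\,\mathbb EN'/k^3$.

Call column $j$ *exposed* once the algorithm requests $(j,r_j,\mathrm{mark})$, or requests more than $k^2/4$ positions in that column. Compare with a null table in which column $I$ is generated like all other columns. Given $(I,\sigma)$, the answers have the same law for both tables until column $I$ is exposed.

For the null table, the run and the set of exposed columns are independent of $(I,\beta)$. The stopped algorithm thus succeeds with probability at most $1/2+\mathbb E_0X/k$, where $X$ is the number of exposed columns and $\mathbb E_0$ refers to the null table.

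At most $4N_0/k^2$ columns receive more than $k^2/4$ reads. A read in an unexposed column finds the mark with conditional probability at most $4/(3k^2)$. So $\mathbb E_0X\le6N_0/k^2\le k/10$. ∎

Now draw independent tables $Z_1,\dots,Z_k$, with certificates $\mathcal C_t$, strings $\sigma_t$ and bits $\beta_t$. Call them *balanced* if no position lies in more than $4\ell$ certificates. They fail to be balanced with probability at most
$$2k^3\binom k{4\ell}\Big(\frac2k\Big)^{4\ell}\le2k^3\Big(\frac e{2\ell}\Big)^{4\ell}\le2k^{-5}\le0.01.\tag{7}$$

**Step 2: a circuit that needs only the certificates.**

A *slot* is a triple $x=(y,h,\nu)\in\mathcal Y\times[4\ell]\times\{0,1\}$. There are $16k^3\ell$ slots. For each slot and each $t\in[k]$, introduce the variable
$$z_{x,t}=\mathbf 1\{Z_t(y)=\nu\}.$$
Let $\tau(x)$ be the $h$-th smallest $t$ with $y\in\mathcal C_t$, or $\infty$ if there is none.

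We evaluate circuits with three values. The variable $z_{x,t}$ is *true* if $t=\tau(x)$ and $z_{x,t}=1$. It is *false* if $t=\tau(x)$ and $z_{x,t}=0$. Otherwise it is *undetermined*. An AND gate is true if both children are true, and false if some child is false. An OR gate is false if both children are false, and true if some child is true. In all other cases a gate is undetermined.

Negation is only a shorthand. We let $\neg z_{(y,h,\nu),t}$ mean $z_{(y,h,1-\nu),t}$, and we include the De Morgan dual of every gate. Negation then exchanges true and false. Large conjunctions, disjunctions and parities are expanded into balanced circuits of binary AND and OR gates.

The circuit has blocks $t=1,\dots,k$ and does not depend on the tables. We use the constants $U_t(y,0)=1$, $U_0(y,h)=0$ for $h\ge1$, and $\mathrm{Par}_0=0$. Block $t$ consists of the variables $z_{x,t}$ and the following gates, with their duals:
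$$\begin{aligned}
\mathrm{Read}_t(y)&=\bigvee_{h\in[4\ell]}\Big(U_{t-1}(y,h-1)\wedge\neg U_{t-1}(y,h)\wedge z_{(y,h,1),t}\Big),\\
\mathrm{Col}_t(j)&=\bigwedge_{r\in[k^2]}\neg\mathrm{Read}_t(j,r,\mathrm{mark}),\\
\mathrm{Sec}_t(g)&=\bigvee_{j\in[k]}\Big(\mathrm{Col}_t(j)\wedge\bigoplus_{r:\,G_{gr}=1}\mathrm{Read}_t(j,r,\mathrm{data})\Big),\qquad g\in[d],\\
\mathrm{In}_t(j,r,\mathrm{data})&=\mathrm{Col}_t(j),\\
\mathrm{In}_t(j,r,\mathrm{mark})&=\mathrm{Col}_t(j)\vee\big[\text{the }j\text{-th row number encoded by }\mathrm{Sec}_t\text{ is }r\big],\\
U_t(y,h)&=U_{t-1}(y,h)\vee\big(U_{t-1}(y,h-1)\wedge\mathrm{In}_t(y)\big),\\
\mathrm{Par}_t&=\mathrm{Par}_{t-1}\oplus\mathrm{Sec}_t(d).
\end{aligned}$$
The bracket is a conjunction of $2\ell$ of the gates $\mathrm{Sec}_t(g)$ or their negations.

Outside the blocks, for each slot $x=(y,h,\nu)$ and each $t$, build a separate balanced tree of AND gates:
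$$\mathrm{Claim}(x,t)=z_{x,t}\wedge U_t(y,h)\wedge\bigwedge_{1\le t''<t}\neg U_{t''}(y,h).$$

**Lemma B.2.** *Suppose the tables are balanced. Then $\mathrm{Par}_k$ is determined and equals $\beta_1\oplus\dots\oplus\beta_k$. Moreover, let $x$ be a slot with $\tau(x)=t<\infty$.*

*(i) If $z_{x,t}=1$, then $\mathrm{Claim}(x,t)$ is true.*

*(ii) If $z_{x,t}=0$, then for every $t'\in[k]$ the tree $\mathrm{Claim}(x,t')$ has a false input in block $\min\{t,t'\}$.*

*Proof.* We show by induction on $t$ that $U_t(y,h)$ is determined, and is true exactly when $y$ lies in at least $h$ of $\mathcal C_1,\dots,\mathcal C_t$.

Let $y\in\mathcal C_t$. By the induction hypothesis and balance, exactly one $h\in[4\ell]$ passes the first two tests in $\mathrm{Read}_t(y)$. All other terms are false. For this $h$ we have $\tau(y,h,1)=t$, so $\mathrm{Read}_t(y)$ is determined and equals $Z_t(y)$.

The certificate contains the whole unmarked column and the mark of every other column. Hence $\mathrm{Col}_t(j)$ is true for the unmarked column and false for the others. It follows that $\mathrm{Sec}_t$ is determined and equals $\sigma_t$. Then $\mathrm{In}_t(y)$ is determined for every $y$ and indicates whether $y\in\mathcal C_t$. This completes the induction, and also proves the statement about $\mathrm{Par}_k$.

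Part (i) is now immediate. For (ii), the false input is $U_{t'}(y,h)$ if $t'<t$, the variable $z_{x,t}$ if $t'=t$, and $\neg U_t(y,h)$ if $t'>t$. ∎

Each block has $O(k^4\ell)$ nodes. The Claim trees have $O(k^5\ell)$ gates in total, and each has depth at most $\ell+1$.

Measure the depth of a node within its own block, giving depth $0$ to variables, constants and inputs from earlier blocks. Fix an integer $D=O(\ell)$ that is at least $2\ell+1$ and at least every such depth.

**Step 3: the robust MDP.**

Choose $k$ to be the largest power of two not exceeding $m/(C\log m)$, where the universal constant $C$ is large enough that $16Dk\le m$. For $m\ge m_0$ we then have $128\le k\le A$ and $H\ge16Dk$. Put
$$\Delta=20\varepsilon\le1,\qquad\eta=\frac{2\Delta}H,\qquad q=\frac{24D\eta}H=\frac{960D\varepsilon}{H^2}<1.$$

One *component* of the MDP has a start state, a state for every circuit node, and a complete binary tree of depth $2\ell$ for every slot $x$. We call the $k^2$ leaves of this tree the *replicas* of $x$. The constant $0$ is the state $\bot$. The constant $1$ is an absorbing state with reward $1/2$.

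The actions are as follows. Their reward is $1/2$ unless stated otherwise.

- At the start state, two actions lead to $\mathrm{Par}_k$ and $\neg\mathrm{Par}_k$.
- At an OR gate, two actions lead to the two children.
- At an AND gate or an internal node of a slot's tree, one action leads to each child with probability $1/2$.
- At the variable $z_{x,t}$, one action has reward $1/2+3D\eta t$ and leads to the root of the tree of $x$.
- At a replica of $x$, action $t\in[k]$ has reward $1/2-3D\eta t$ and leads to $\mathrm{Claim}(x,t)$.

All rewards lie in $[0,1]$, because $3D\eta k\le3/8$.

Finally, for each $(x,t)$, draw an independent uniform replica $\omega(x,t)$ of $x$. If $z_{x,t}=0$, action $t$ leaks at this replica. This rule applies whether or not $t=\tau(x)$. The leaks are the only part of the MDP that depends on the random choices.

A component has $O(k^5\ell)$ states. Since $S\ge m^5$, for $m_0$ large we can fit $J\ge1$ independent components, with $J=\Omega(S/(k^5\ell))$. Let $\mu$ be uniform on their start states.

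**Step 4: the robust value evaluates the circuit.**

**Lemma B.3.** *In a component with balanced tables, every true node of a block has $V_r^*\ge H/2$, and every false node of a block has $V_r^*\le H/2-\Delta$.*

*Proof for true nodes.* Let the agent choose a true child at every true OR gate, and action $\tau(x)$ at the replicas of $x$ whenever $\tau(x)<\infty$. Where only one action is described, the agent uses it. Admissible kernels cannot create new transitions.

From a true node, the play passes through true nodes until it reaches the constant $1$ or a true variable $z_{x,t}$. In the second case $t=\tau(x)$, and action $t$ leaks at no replica of $x$. The play therefore continues to $\mathrm{Claim}(x,t)$, which is true by Lemma B.2(i), and the argument repeats.

Each deduction $3D\eta t$ is preceded by its own equal bonus. So every trajectory has discounted return at least $H/2$.

*Proof for false nodes.* Let $\mathcal F$ contain the false nodes of the blocks. For each slot $x$ with $\tau(x)=t<\infty$ and $z_{x,t}=0$, add the following to $\mathcal F$:

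- the path from the root of the tree of $x$ to $\omega(x,t)$;
- for each $t'\in[k]$, the gates on the path from $\mathrm{Claim}(x,t')$ to the false input given by Lemma B.2(ii).

Define a kernel $Q$ as follows. At a false AND gate of a block, it moves to a false child. It follows each added path deterministically. At each of the replicas $\omega(x,t)$ above, it raises the leak probability of action $t=\tau(x)$ to $q$. Elsewhere it equals $P^*$.

At most one action is changed at each state. Selecting one of two children costs at most $1\le B$, and raising a leak costs at most $B$ by (6). So $Q$ is admissible. Under $Q$, no action leaves $\mathcal F\cup\{\bot\}$.

Define $\Phi$ on $\mathcal F$ by the following table. In its last two rows, $t=\tau(x)$.

| State | $\Phi$ |
|---|---|
| node of depth $i$ in block $t$ | $6Dt+i$ |
| node at distance $i$ from the root in the tree of $x$ | $3Dt-1-i$ |
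| gate at distance $i$ from the root in $\mathrm{Claim}(x,t')$ | $6D\min\{t,t'\}+2D-1-i$ |

Then $0\le\Phi\le8Dk\le H/2$. Put $w=H/2-2\Delta+\eta\Phi$ on $\mathcal F$, and $w(\bot)=0$. On $\mathcal F$,
$$H/4\le H/2-2\Delta\le w\le H/2-\Delta .$$
It suffices to prove
$$R(s,a)+\gamma Q_{s,a}w\le w(s)\qquad\text{for all }s\in\mathcal F,\ a\in\mathcal A.\tag{8}$$
Indeed, iterating (8) bounds the value under $Q$ of every policy, randomized or not, by $w$.

If the action leads to $\bot$ with certainty, the left side of (8) is at most $1\le H/4$. Otherwise the action has a single successor $s'\in\mathcal F$, apart from a possible leak. Write its reward as $1/2+\eta\lambda$. Since $(1-\gamma)w(s')\ge1/2-\eta$,
$$R(s,a)+\gamma w(s')-w(s)\le\eta\big(\Phi(s')+\lambda+1-\Phi(s)\big).\tag{9}$$
A leak can only decrease the left side of (8). There are three cases.

- At a gate or an internal node of a slot's tree, $\lambda=0$ and $\Phi$ drops by at least $1$. This includes the last edge of a Claim tree. There $i\le\ell\le D-2$, while the input has $\Phi\le6D\min\{t,t'\}+D$.
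- At a variable $z_{x,t}$, we have $\Phi(s)=6Dt$, $\lambda=3Dt$ and $\Phi(s')=3Dt-1$. The right side of (9) is zero.
- At $\omega(x,t)$ with action $t'$, we have $\Phi(s)\ge3Dt-D$ and $\lambda=-3Dt'$. The right side of (9) is at most
$$\eta\big(6D\min\{t,t'\}+3D-3Dt-3Dt'\big)=3D\eta\,\big(1-|t-t'|\big).$$
This is nonpositive when $t'\ne t$. When $t'=t$, the amplified leak subtracts $\gamma q\,w(s')\ge qH/8=3D\eta$.

This proves (8). ∎

**Step 5: a learner must read the tables.**

Run an $(\varepsilon,\delta)$-correct algorithm on this random instance, and let $N$ be its number of calls.

In a balanced component, one of $\mathrm{Par}_k$ and $\neg\mathrm{Par}_k$ is true and the other is false. By Lemma B.3, a policy loses at the start state at least $\gamma\Delta\ge10\varepsilon$ times its probability of not moving to the true one. Guess the parity of each component by drawing an action from $\widehat\pi$ at its start state. By (7), the expected fraction of correct guesses is at least
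$$1-\delta-0.1-0.01\ge0.64.\tag{10}$$

We can simulate this run with few reads of the tables. The simulator draws the replicas $\omega(x,t)$ itself. The only calls that depend on the tables are those of an action $t\in[k]$ at a replica of a slot $x$. For such a call, the simulator tosses a coin with heads probability $p$.

Call heads a *probe* of $(x,t)$. Call it a *hit* if, in addition, the replica is $\omega(x,t)$. After a hit, the simulator reads the table position that determines $z_{x,t}$, unless it has already done so, and returns $\bot$ if $z_{x,t}=0$. In every other case it returns $\mathrm{Claim}(x,t)$. This reproduces the generative model exactly.

The expected number of probes is at most $p\,\mathbb EN$. Until the first hit of $(x,t)$, the replica $\omega(x,t)$ is conditionally uniform among those not yet probed with action $t$. Each of the first $k^2/2$ probes of $(x,t)$ is therefore its first hit with conditional probability at most $2/k^2$. The number of pairs with more than $k^2/2$ probes is at most $2/k^2$ times the number of probes. So the expected number of positions read is at most
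$$4p\,\mathbb EN/k^2.\tag{11}$$

Fix one of the $Jk$ tables and regard all the others as internal randomness. A guess of its component's parity then gives a guess of its bit, with the same success probability. Apply Lemma B.1 and average over all tables. By (10) and (11),
$$0.64\le0.6+\frac{60}{k^3}\cdot\frac1{Jk}\cdot\frac{4p\,\mathbb EN}{k^2}.$$
Hence
$$\mathbb EN\ge\frac{Jk^6}{6000\,p}=\Omega\Big(\frac{Sk}{\ell}\cdot\frac{BH^4}{D^2\varepsilon^2}\Big)=\Omega\Big(\frac{SA\rho H^4}{\varepsilon^2}\cdot\frac m{\log^4m}\Big).$$
Some instance in the family has an expected number of calls at least this average. ∎
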